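# The cost of stability for monotone variational inequality problems and quasi-nonexpansive fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stable computation of a common solution of a monotone Lipschitz variational inequality and the fixed point problem of a quasi-nonexpansive mapping $T$. Suppose that the monotone operator is 1-Lipschitz, $T$ is 2-Lipschitz, and a solution lies in the unit ball of $\mathbb R^d$, $d\ge3$. A point with residual $\varepsilon$ can be found with $\mathrm{poly}(1/\varepsilon)$ evaluations, independently of $d$. We prove that a deterministic method whose output depends continuously on $T$ needs at least $(800\varepsilon)^{-(d-2)}-1$ evaluations, and that $(101/\varepsilon)^d\,\mathrm{poly}(1/\varepsilon)$ suffice. For randomized methods, we require that a uniform perturbation of size $\delta$ move the output by at most $1/10$, with probability $9/10$ over a common seed. For small $\varepsilon$, a dimension-free cost is then possible if $\delta\le e^{-c_2/\varepsilon^2}$ and impossible if $\delta\ge e^{-c_1/\varepsilon^2}$. From the latter threshold up to $\delta=1/\mathrm{poly}(1/\varepsilon)$, the logarithm of the optimal cost is $d\delta^2$, up to factors and additive terms polynomial in $1/\varepsilon$. We also describe how these bounds change as the Lipschitz constant of $T$ approaches 1.

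**Keywords:** Variational inequality problem; Fixed point problem; Quasi-nonexpansive mapping; Stability; Oracle complexity; Curse of dimensionality

## 1 Introduction

Let $H$ be a separable real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given a monotone Lipschitz operator $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$

Its solution set is written $VI(C,A)$. Given also a quasi-nonexpansive mapping $T:H\to H$, we seek a point of

$$\Omega=\operatorname{Fix}(T)\cap VI(C,A). \tag{2}$$

Korpelevich [2] solved (1) by the extragradient method. Censor et al. [3] replaced its second projection by a projection onto a half-space. Tian and Tong [1] combined this with the inertial step of Alvarez and Attouch [4], and proposed for (2) the scheme

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ x_{n+1}=(1-\beta_n)w_n+\beta_nTP_{H_n}(w_n-\lambda_nAy_n),\end{cases} \tag{3}$$

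where $H_n=\{x:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\}$ and $\lambda_n$ is self-adaptive. Their weak convergence theorem assumes only that $T$ is quasi-nonexpansive and that $I-T$ is demiclosed at zero.

Theorems of this kind compare an iterate with a solution, so quasi-nonexpansive mappings serve as well as nonexpansive ones. Nonexpansiveness, however, also allows two computations to be compared with each other. This raises a question: *can problem (2) be solved efficiently by a method that gives nearby answers for nearby data?*

For convex and convex-concave problems the answer is positive, although particular methods behave badly. Attia and Koren [6] proved that Nesterov's method is exponentially unstable, and Gorbunov et al. [5] showed that the extragradient mapping need not be nonexpansive. Within the reproducibility framework of Ahn et al. [7], Zhang et al. [8] showed that regularization gives stable outputs at a dimension-free cost that is optimal up to logarithms.

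For general Lipschitz mappings, merely finding an approximate fixed point takes exponentially many evaluations in the dimension, as Hirsch et al. [10] proved. Diakonikolas [9] gave efficient methods for Lipschitz constants sufficiently close to 1.

We show that quasi-nonexpansive mappings share a feature of each case. Approximate solutions are cheap to find, and they admit a stable selection, but computing any stable selection has a cost exponential in the dimension.

To state the results, let $A$ be 1-Lipschitz, let $T$ be $(1+\eta)$-Lipschitz with $0<\eta\le1$, and let $\Omega$ meet the unit ball of $\mathbb R^d$, $d\ge3$. For a target residual $\varepsilon$, put $\gamma=\varepsilon/\sqrt\eta$ and suppose that $\gamma\le6$. In the table, $Q$ is a polynomial in $1/\varepsilon$, and $c_1,c_2>0$ are absolute constants. The notions of stability are defined in Sect. 2.

| Requirement | Lower bound on $N+1$ | Sufficient number $N$ of evaluations |
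|---|---|---|
| no stability | | $Q$ |
| deterministic and continuous | $(800\gamma)^{-(d-2)}$ | $Q(1+100/\gamma)^d$ |
| randomized and $\delta$-stable, $\delta\le e^{-c_2/\gamma^2}/Q$ | | $Q$ |
| randomized and $\delta$-stable, $e^{-c_1/\gamma^2}\le\delta\le1/Q$ | $\frac{\sqrt\delta}{20}e^{d\delta^2/20}$ | $Qe^{Qd\delta^2}$ |

If $\gamma\ge6$, a continuous deterministic method with dimension-free cost exists. For the fixed point problem alone, the same statements hold with $\gamma=\varepsilon/\eta$. Thus the variational inequality moves the onset of exponential cost from $\eta\asymp\varepsilon$ to $\eta\asymp\varepsilon^2$.

The lower bounds allow exact evaluations and arbitrary rules for choosing points. Their proofs use resisting oracles [12] and randomly rotated chains of coordinates [13]. Topological obstructions to computation without branching go back to Smale [11]. Here a continuous selection exists, and the obstruction is the information needed to compute it. The upper bounds use regularization, a random threshold as in [14], outer approximation in the manner of Haugazeau (see [15]), and log-sum-exp smoothing [16].

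Section 2 contains the definitions and two auxiliary lemmas. Section 3 proves the lower bounds and analyzes three algorithms. Section 4 applies the results to familiar iterations, including (3).

## 2 Preliminaries

We write $B$ for the closed unit ball of the space in question, $\Pi$ for the projection onto it, and $t_+=\max\{t,0\}$. A mapping $T$ is *quasi-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(T)$. This inequality is equivalent to

$$2\langle x-Tx,x-p\rangle\ge\|x-Tx\|^2. \tag{4}$$

The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 2.1** (see [17])

(i) *If $S$ is Lipschitz and strongly monotone, then $VI(C,S)$ is a single point. For every $\zeta>0$ it is the unique fixed point of $P_C(I-\zeta S)$.*

(ii) *Let $f,f'$ be smooth functions, each equal to $\|\cdot\|^2$ plus a convex function, with minimizers $w,w'$ over $B$. Then $f(x)\ge f(w)+\|x-w\|^2$ on $B$, and $\|w-w'\|\le\frac12\sup_B\|\nabla f-\nabla f'\|$.*

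**Definition 2.2** Let $0<\eta\le1$ and $0<\varepsilon\le1/2$. The class $\mathcal P(\eta)$ consists of the problems $(C,A,T)$ such that:

- $A$ is monotone and 1-Lipschitz;
- $T$ is quasi-nonexpansive and $(1+\eta)$-Lipschitz, and $I-T$ is demiclosed at zero;
- $\Omega\cap B\ne\emptyset$.

The subclass with $C=H$ and $A=0$ is $\mathcal P_0(\eta)$. An *$\varepsilon$-solution* is a point $x$ with

$$\operatorname{res}(x):=\max\{\|x-Tx\|,\ \|x-P_C(x-Ax)\|\}\le\varepsilon .$$

Two problems are *$\delta$-close* if they have the same $C$, and $\|Ax-A'x\|\le\delta$ and $\|Tx-T'x\|\le\delta$ for all $x$.

All results below concern either one of these classes, with

$$\gamma=\varepsilon/\sqrt\eta\quad\text{for }\mathcal P(\eta),\qquad \gamma=\varepsilon/\eta\quad\text{for }\mathcal P_0(\eta).$$

The letter $Q$ denotes a quantity $k_1\varepsilon^{-k_2}$, where the absolute constants $k_1,k_2$ may increase from line to line.

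**Definition 2.3** A *method with $N$ evaluations* successively requests at most $N$ values of $T$, $A$ or $P_C$, and then returns a point. Each request and the output are Borel functions of a random seed and the earlier answers. We take these functions to be defined for all sequences of answers. The method may depend on $H,\eta,\varepsilon,\delta$, and all other computation is free. It is called:

(i) *$\varepsilon$-accurate*, if on every problem of the class it returns an $\varepsilon$-solution with probability at least $9/10$;

(ii) *$\delta$-stable*, if on any two $\delta$-close problems of the class its outputs with the same seed are within $1/10$ of each other with probability at least $9/10$.

For a deterministic method these probabilities equal 1. Such a method is *continuous* if, for each $C$, its output is continuous with respect to uniform convergence of $(A,T)$ within the class.

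**Lemma 2.4**

(i) *Let $x$ lie in the unit ball of $\mathbb R^n$, let $V$ be a uniformly random subspace of dimension $k<n$, and let $0<\tau\le1$. Then*
$$\Pr(\|P_Vx\|>\tau)\le2^{k/2}e^{-(n-k)\tau^2/5}.$$

(ii) *Let $\mu,\mu'$ be laws of sequences of the same length, at most $M$, of vectors in $\mathbb R^d$. Suppose that under both laws each vector, given its predecessors, is Gaussian with covariance $\sigma^2I$, and that the two conditional means always differ by at most $\omega$. Then*
$$\int(d\mu'/d\mu)^2\,d\mu\le e^{M\omega^2/\sigma^2}.$$

*Proof* (i) Take independent chi-squared variables $U,U'$ with $k$ and $n-k$ degrees of freedom. The probability is at most
$$\Pr(U>\tau^2U')\le\mathbb E\,e^{(U-\tau^2U')/4}=2^{k/2}(1+\tau^2/2)^{-(n-k)/2}.$$
Now use $\ln(1+u)\ge4u/5$ on $[0,1/2]$.

(ii) For a single vector with means $a,a'$, the integral equals $e^{\|a-a'\|^2/\sigma^2}$. Integrate out the vectors one at a time, starting with the last. □

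## 3 Main results

### 3.1 Lower bounds

In this subsection $\dim H\ge d\ge3$ and $N\ge1$. The set $C$ and the operator $A$ will be fixed, so the bounds hold even if only evaluations of $T$ are counted.

The fixed point set of a quasi-nonexpansive mapping is convex, whereas we need mappings that appear to have scattered fixed points. The first lemma provides an extra coordinate in which a method is unlikely ever to reach the exact solution.

**Lemma 3.1** *There are random intervals $[-\frac12,\frac12]=I_0\supset I_1\supset\cdots$, a point $\theta$ interior to all of them, and a nondecreasing 1-Lipschitz function $h:\mathbb R\to\mathbb R$ vanishing only at $\theta$, with the following property. If each $t_j$ is chosen from $h(t_1),\dots,h(t_{j-1})$ and independent randomness, then*
$$\Pr(t_j\in I_j\text{ for some }j)\le1/100.$$

*Proof* Put $b_j=100\cdot2^j$. Divide $I_{j-1}$ into $2b_j+1$ equal closed intervals, and choose $I_j$ uniformly among the $b_j$ even-numbered ones. These candidates are disjoint and lie in the interior of $I_{j-1}$. Let $\{\theta\}=\bigcap I_j$.

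Define $h$ to be $-|I_{j+1}|$ at the left endpoint of $I_j$ and $|I_{j+1}|$ at its right endpoint. Interpolate linearly between successive endpoints, extend by constants outside $I_0$, and set $h(\theta)=0$. Corresponding endpoints of $I_j$ and $I_{j+1}$ are at least $|I_{j+1}|$ apart, so all slopes lie in $[0,1]$.

The lengths $|I_j|$ are not random. Hence the values of $h$ outside $I_j$ are determined by $I_1,\dots,I_j$. Fix the independent randomness. The event that $t_i\notin I_i$ for all $i<j$, and the value of $t_j$ on that event, are determined by $I_1,\dots,I_{j-1}$. Therefore $j$ is the first index with $t_j\in I_j$ with probability at most $1/b_j$. Sum over $j$. □

Write $H=E\times\mathbb R\times\mathbb R$, with points $(x,t,z)$. We call $\Pi x\in E$ the *shadow* of $(x,t,z)$. The shadow is a nonexpansive function of the point.

For $p\in E$ with $\|p\|\le1/2$, a *$p$-field* is a 1-Lipschitz map $F:B\subset E\to E$ satisfying

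$$\langle F(x),x-p\rangle\ge\|F(x)\|^2,\quad\forall x\in B. \tag{5}$$

At each $x$, the vectors satisfying (5) form a ball containing 0. Thus (5) is preserved by convex combinations and by multiplication by numbers in $[0,1]$.

With the objects of Lemma 3.1, put $\psi(t)=\min\{\gamma,\operatorname{dist}(t,\mathbb R\setminus I_N)\}$ and

$$W(x,t)=\tfrac18\bigl(F(\Pi x)+x-\Pi x+\psi(t)\Pi(x-p),\ h(t)\bigr).$$

Let $C=H$, and define

$$\begin{aligned}&T_F(x,t,z)=\bigl((x,t)-\eta W(x,t),\,0\bigr),&&A=0,&&\text{for }\mathcal P_0(\eta),\\ &T_F(x,t,z)=\Bigl((x,t)-\tfrac\eta2W(x,t),\,\sqrt{\tfrac\eta2}\,\|W(x,t)\|\Bigr),&&A(x,t,z)=(0,0,z),&&\text{for }\mathcal P(\eta).\end{aligned}$$

Let $\widehat T_F$ be given by the same formulas with $\psi=0$. Its formula does not involve $p$, and it agrees with $T_F$ wherever $t\notin I_N$.

**Lemma 3.2** *For every $p$-field $F$, the problem $(H,A,T_F)$ belongs to the class, and $\Omega=\{(p,\theta,0)\}$. The shadow $x$ of any $\varepsilon$-solution satisfies $\|F(x)\|\le100\gamma$. If $F'$ is another $p$-field, then $\sup\|T_F-T_{F'}\|\le\sup\|F-F'\|$.*

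*Proof* Put $\nu=x-\Pi x$ and $U=F(\Pi x)+\nu$. Since $\|p\|\le1/2$, we have $\langle\nu,\Pi x-p\rangle\ge\|\nu\|/2$. Hence, by (5),
$$\langle U,x-p\rangle\ge\|F(\Pi x)\|^2+\langle F(\Pi x),\nu\rangle+\|\nu\|^2\ge\tfrac12\|U\|^2.$$
Each of $(U/2,0)$, $(\psi(t)\Pi(x-p),0)$ and $(0,h(t))$ therefore satisfies (5) on $E\times\mathbb R$ with respect to $(p,\theta)$, and so does $W$. Moreover, $W$ is Lipschitz with constant at most $(2+2+1)/8<1$.

It follows that $T_F$ does not increase the distance to $(p,\theta,0)$. In the second case this uses $-\eta+\eta^2/4+\eta/2\le0$. Also $T_F$ is $(1+\eta)$-Lipschitz, which in the second case follows from $(1+\eta/2)^2+\eta/2\le(1+\eta)^2$.

Suppose that $(x_n,t_n,z_n)$ is bounded and its image under $I-T_F$ tends to 0. Then $W(x_n,t_n)\to0$ and $z_n\to0$. Thus $t_n\to\theta$, and pairing the first component of $W$ with $x_n-p$ gives
$$\psi(t_n)\langle\Pi(x_n-p),x_n-p\rangle\to0.$$
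Since $\psi(\theta)>0$, we get $x_n\to p$. On the other hand, (5) gives $W(p,\theta)=0$. So $(p,\theta,0)$ is the only fixed point, $T_F$ is quasi-nonexpansive, and $I-T_F$ is demiclosed at zero. This fixed point is a zero of $A$ and lies in $B$.

At an $\varepsilon$-solution we have $\eta\|W\|\le\varepsilon$ in the first case and $\sqrt{\eta/2}\,\|W\|\le2\varepsilon$ in the second. In both cases $\|W\|\le3\gamma$, so $\|U\|\le25\gamma$. From
$$\tfrac12\|\nu\|\le\langle U,\Pi x-p\rangle\le\tfrac32\|U\|$$
we obtain $\|F(\Pi x)\|\le4\|U\|\le100\gamma$. The last assertion follows directly from the formulas. □

**Theorem 3.3** *Let a deterministic method with $N$ evaluations be $\varepsilon$-accurate, and put $R=\frac12(N+1)^{-1/(d-2)}$. For every $\delta>0$ there are two $\delta$-close problems, differing only in $T$, on which its outputs are at least $R-400\gamma$ apart. Moreover:*

(i) *if the method is continuous, then $N+1\ge(800\gamma)^{-(d-2)}$;*

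(ii) *if it is $\delta$-stable for some $\delta>0$ and $\gamma\le1/16000$, then $N+1\ge4^{d-2}$.*

*Proof* If $R\le400\gamma$, all assertions are immediate, so assume $R>400\gamma$. Run the method on $\widehat T_0$, that is, with $F=0$. By Lemma 3.1 we can fix the intervals so that no point at which it evaluates $\widehat T_0$ has $t\in I_N$. Let $Z$ consist of the shadows of these points and of the output. Then $|Z|\le N+1$.

Project $Z$ onto a $(d-2)$-dimensional subspace of $E$. By comparison of volumes, $N+1$ open balls of radius $R$ cannot cover the closed ball of radius $1/2$ in that subspace. Hence there is $p$ with $\|p\|\le1/2$ and $\operatorname{dist}(p,Z)\ge R$.

For $s\in[0,1]$, let $2F_s(x)$ be the projection of $x-p$ onto the ball with center 0 and radius $\operatorname{dist}(x,Z)+s$. Such a projection is 1-Lipschitz in the point and in the radius. Therefore $F_s$ is a $p$-field, $\sup\|F_s-F_{s'}\|\le|s-s'|$, and
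$$2\|F_s(x)\|=\min\{\operatorname{dist}(x,Z)+s,\ \|x-p\|\}.$$
Let $x(s)$ be the shadow of the output on $T_{F_s}$. By Lemma 3.2 this minimum is at most $200\gamma$ at $x(s)$. Consequently,

$$\|x(s)-p\|\le200\gamma\quad\text{or}\quad\|x(s)-p\|\ge R-200\gamma. \tag{6}$$

Since $F_0$ vanishes on $Z$, the run on $T_{F_0}$ is the run on $\widehat T_0$. Thus $x(0)\in Z$, and the second alternative holds at $s=0$. At $s=1$ the first alternative holds, because $200\gamma<1$.

Hence there are arbitrarily close $s,s'$ satisfying different alternatives, and their outputs are at least $R-400\gamma$ apart. In particular, $s\mapsto x(s)$ is not continuous, which proves (i). In case (ii) we obtain $R\le\frac1{10}+400\gamma\le\frac18$, as required. □

Randomization can blur the location of this jump. The next construction instead amplifies a perturbation through a chain of coordinates, and keeps each of the two runs from discovering the directions seen by the other.

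**Theorem 3.4** *There is an absolute constant $c_1>0$ such that, if $e^{-c_1/\gamma^2}\le\delta\le1/100$, every $\varepsilon$-accurate and $\delta$-stable method with $N$ evaluations satisfies*

$$N+1\ge\frac{\sqrt\delta}{20}\exp\Bigl(\frac{d\delta^2}{20}\Bigr). \tag{7}$$

*In particular, if $\dim H=\infty$, there is no such method for any finite $N$.*

*Proof* Put $k=\lceil\log_2(1/\delta)\rceil\ge7$, $\tau=2^{-k}$ and $a=3000\gamma$. Then $\delta/2<\tau\le\delta$. Since $k\le2c_1/\gamma^2$, a small enough $c_1$ ensures $ka^2\le1/16$, and hence $a\le1/10$. If $d\le2k+2$, the right side of (7) is less than 1. So assume $d>2k+2$.

*Step 1: two chains.* Choose a uniformly random orthonormal family $e_1,\dots,e_k,u_1,\dots,u_k$ in a $(d-2)$-dimensional subspace $E_0$ of $E$. Put $s_j=2^{j-k}/\sqrt2$ and $\bar s_j=(1-s_j^2)^{1/2}\ge1/\sqrt2$. For each sign, the vectors
$$e_j^\pm=\bar s_je_j\pm s_ju_j,\qquad n_j^\pm=\pm s_je_j-\bar s_ju_j\qquad(1\le j\le k)$$
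again form a uniformly random orthonormal family.

Let $a_j=a$ for $j<k$, let $a_k=1/4$, and set $p=\sum_j(a_j/\bar s_j)e_j$. Then $\langle p,e_j^\pm\rangle=a_j$ and $\|p\|^2\le2(ka^2+1/16)\le1/4$. For $x\in E$, write $x_0^\pm=a$ and $x_j^\pm=\langle x,e_j^\pm\rangle$, and define
$$\varphi_j^\pm=\min\{(x_{j-1}^\pm)_+,\ (a_j-x_j^\pm)_+\},\qquad G_\pm(x)=-\sum_{j=1}^k\varphi_j^\pm e_j^\pm .$$
Both maps are $\sqrt2$-Lipschitz. Both satisfy (5), since
$$\langle G_\pm(x),x-p\rangle=\sum_j\varphi_j^\pm(a_j-x_j^\pm)\ge\sum_j(\varphi_j^\pm)^2.$$
If $\|G_-(x)\|<a/2$, induction on $j$ gives $x_j^->a_j-a/2$. Therefore

$$\|G_-(x)\|<a/2\ \Longrightarrow\ \langle x,e_k^-\rangle\ge1/5. \tag{8}$$

*Step 2: making the chains uniformly close.* Let $D_\pm(x)=(\sum_j\langle x,n_j^\pm\rangle^2)^{1/2}$ and $D=D_++D_-$. From $n_j^+-n_j^-=2s_je_j$ and $n_j^++n_j^-=-2\bar s_ju_j$ we obtain, in the Euclidean norm of $\mathbb R^k$,
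$$\|(s_j\langle x,e_j\rangle)_j\|\le D/2,\qquad\|(\langle x,u_j\rangle)_j\|\le D/\sqrt2.$$
It follows that
$$\|(x_j^+-x_j^-)_j\|\le D,\qquad\|(s_jx_j^-)_j\|\le\Bigl(\frac12+\frac1{2\sqrt2}\Bigr)D.$$
Now
$$G_--G_+=\sum_j(\varphi_j^+-\varphi_j^-)e_j^++2\sum_js_j\varphi_j^-u_j.$$
Here $2s_1\varphi_1^-\le2s_1a\le\tau$, and $s_j\varphi_j^-\le2s_{j-1}|x_{j-1}^-|$ for $j\ge2$. Thus
$$\|G_+-G_-\|\le\sqrt2D+\tau+(2+\sqrt2)D\le\tau+5D.$$

Put $g_\pm=(D_\pm-\tau)_+$ and $S=g_++g_-+\tau$. Since $D\le S+\tau$, we have $\|G_+-G_-\|\le11S$. Define
$$F_\pm=\frac1{13}\Bigl(G_\pm+\frac{g_\pm}{S}(G_\mp-G_\pm)\Bigr).$$
The expression in parentheses is a convex combination of $G_+$ and $G_-$, so $F_\pm$ satisfies (5). Along any line parametrized by arc length, the derivative of $g_\pm/S$ is at most $1/S$ in absolute value almost everywhere. Hence $F_\pm$ is Lipschitz with constant $(\sqrt2+11)/13<1$, and it is a $p$-field. Finally,

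$$\|F_+-F_-\|=\frac{\tau}{13S}\|G_+-G_-\|\le\delta,\qquad F_\pm=\frac{G_\pm}{13}\ \text{ wherever }D_\pm\le\tau. \tag{9}$$

By Lemma 3.2, the problems with mappings $T_{F_+}$ and $T_{F_-}$ are $\delta$-close.

*Step 3: the two runs.* Choose the seed, the orthonormal family and the intervals of Lemma 3.1 independently. For each sign, call the run on $\widehat T_{G_\pm/13}$ the *ideal run*. It is determined by the seed, the intervals and $(e_j^\pm)_j$. Given these data, the span of $(n_j^\pm)_j$ is a uniformly random $k$-dimensional subspace of the orthogonal complement of $(e_j^\pm)_j$ in $E_0$.

By Lemma 2.4(i), any given point of the ideal run has a shadow with $D_\pm>\tau$ with probability at most
$$2^{k/2}e^{-(d-2-2k)\tau^2/5}\le2\delta^{-1/2}e^{-d\delta^2/20}.$$
Suppose that (7) fails. Then, with probability at least $9/10$, the inequality $D_\pm\le\tau$ holds at the shadows of the output and of all points at which the mapping is evaluated. By Lemma 3.1, with probability at least $99/100$, none of these evaluations has $t\in I_N$. When both events occur, (9) shows by induction that the run on $T_{F_\pm}$ coincides with the ideal run.

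Thus, with probability at least $1-2(0.11)-0.1-0.1>0$, all of the following hold, where $\xi^\pm$ is the shadow of the output on $T_{F_\pm}$:

- $D_+(\xi^+)\le\tau$ and $D_-(\xi^-)\le\tau$;
- the output on $T_{F_-}$ is an $\varepsilon$-solution;
- $\|\xi^+-\xi^-\|\le1/10$.

Lemma 3.2 and (9) give $\|G_-(\xi^-)\|\le1300\gamma<a/2$. Hence $\langle\xi^-,e_k^-\rangle\ge1/5$ by (8). But $e_k^-=n_k^+$, so $\langle\xi^+,e_k^-\rangle\le\tau\le1/100$. This contradicts $\|\xi^+-\xi^-\|\le1/10$ and proves (7). If $\dim H=\infty$, then $d$ is arbitrary. □

### 3.2 Algorithms

In this subsection $\gamma\le6$, so that $\eta\ge\varepsilon^2/36$. We put $\rho=\gamma/100$. Primed functions refer to a second problem of the class that is $\delta$-close to the first. All three algorithms use the following regularized step.

**Lemma 3.5** *There is a deterministic procedure with at most $Q$ evaluations that computes, for $x\in B$, a point $y(x)$ and a number $r(x)\ge0$ such that, for all $x,\tilde x\in B$ and $p\in\Omega\cap B$:*

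(i) $\|y(x)-p\|^2+r(x)^2\le\|x-p\|^2+\rho^2$;

(ii) *if $r(\tilde x)\le3\rho$ and $\|x-\tilde x\|\le2\rho$, then $y(x)$ is an $\varepsilon$-solution;*

(iii) $\|y(x)-y'(\tilde x)\|\le4\|x-\tilde x\|+Q\delta$ *and* $|r(x)-r'(\tilde x)|\le Q(\|x-\tilde x\|+\delta)$.

*Proof* Put $G=I-T$, $\lambda=1/(2\eta)$ and
$$S_xy=y-x+\lambda Gy+\lambda Ay.$$
This operator is $\frac12$-strongly monotone and $L$-Lipschitz, where $L=1+4\lambda$. Let $\bar y=\bar y(x)$ be the point of $VI(C,S_x)$, and put
$$\bar r(x)=\bigl(\|x-\bar y\|^2+\lambda\|G\bar y\|^2\bigr)^{1/2}.$$
We have $\langle A\bar y,\bar y-p\rangle\ge\langle Ap,\bar y-p\rangle\ge0$. Together with (4), this gives $2\langle x-\bar y,\bar y-p\rangle\ge\lambda\|G\bar y\|^2$, that is,

$$\|\bar y(x)-p\|^2+\bar r(x)^2\le\|x-p\|^2. \tag{10}$$

Next we show that $\bar r$ is 2-Lipschitz. For two inputs, let $u$, $v$ and $g$ be the differences of $x$, $\bar y$ and $G\bar y$. Adding the two variational inequalities gives $\langle u-v,v\rangle\ge\lambda\langle g,v\rangle$, and hence $\|v\|\le2\|u\|$. The bound $\|v-g\|\le(1+\eta)\|v\|$ gives $2\langle g,v\rangle\ge\|g\|^2-3\eta\|v\|^2$. Therefore
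$$\|u-v\|^2+\lambda\|g\|^2\le\|u\|^2+\tfrac12\|v\|^2\le3\|u\|^2,$$
which proves the claim.

Since $\bar y=P_C(\bar y-\lambda^{-1}S_x\bar y)$, we have
$$\operatorname{res}(\bar y)\le\|G\bar y\|+\lambda^{-1}\|x-\bar y\|\le\sqrt{6\eta}\,\bar r(x).$$
In $\mathcal P_0(\eta)$ we have $G\bar y=(x-\bar y)/\lambda$, so $\operatorname{res}(\bar y)\le2\eta\bar r(x)$. In both classes,

$$\operatorname{res}(\bar y(x))\le3\varepsilon\,\bar r(x)/\gamma. \tag{11}$$

With $\zeta=1/(2L^2)$, the map $P_C(I-\zeta S_x)$ is a contraction with constant $\sqrt{1-\zeta/2}\le1-\zeta/4$. Let $y(x)$ be the result of applying it a fixed number of times to 0. Define $r(x)$ by the formula for $\bar r(x)$, with $y(x)$ in place of $\bar y$. Since $\|\bar y\|\le3$, at most $Q$ iterations ensure
$$\max\{\|y-\bar y\|,\ |r-\bar r|\}\le\min\{\rho^2,\varepsilon\}/10.$$
Then (i) follows from (10). Under the hypothesis of (ii) we have $\bar r(x)\le8\rho$. So (ii) follows from (11) and the fact that $\operatorname{res}$ is 3-Lipschitz.

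For (iii), the distance $\Delta_i$ between the $i$th iterates of the two computations satisfies $\Delta_0=0$ and
$$\Delta_{i+1}\le(1-\zeta/4)\Delta_i+\zeta(\|x-\tilde x\|+2\lambda\delta).$$
This gives the first estimate. The second follows from the definition of $r$. □

**Remark 3.6** If $\gamma=6$, then (10) and (11) give $\operatorname{res}(\bar y(0))\le\varepsilon/2$. So $y(0)$ is an $\varepsilon$-solution that depends $Q$-Lipschitz continuously on the data, in every dimension. The classes increase with $\eta$, so the same method covers all $\gamma\ge6$, and in particular nonexpansive $T$. By Theorem 3.3(i), no continuous deterministic method has dimension-free cost when $\gamma<1/800$.

**Algorithm 1** (Random stopping threshold)

*Step 1.* Choose $t$ uniformly in $[2\rho,3\rho]$. Set $x_0=0$ and $i=0$.

*Step 2.* If $r(x_i)\le t$, return $y(x_i)$.

*Step 3.* Set $x_{i+1}=\Pi y(x_i)$, increase $i$ by one, and go to Step 2.

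**Theorem 3.7** *Let $\gamma\le6$. In any dimension and for every $t\in[2\rho,3\rho]$, Algorithm 1 returns an $\varepsilon$-solution after at most $Q$ evaluations. With $t$ random, it is $\delta$-stable whenever $\delta\le e^{-c_2/\gamma^2}/Q$, where $c_2$ is an absolute constant.*

*Proof* By Lemma 3.5(i), each execution of Step 3 lowers $\|x_i-p\|^2$ by at least $3\rho^2$. So the algorithm stops at an index $i\le n_0=\lfloor1/(3\rho^2)\rfloor$. Its output is an $\varepsilon$-solution by Lemma 3.5(ii).

The sequence $(x_i)$, continued without stopping, does not depend on $t$. By Lemma 3.5(iii), $\|x_i-x_i'\|\le4^iQ\delta$. The two runs can stop at different indices only if $t$ lies between $r(x_i)$ and $r'(x_i')$ for some $i\le n_0$. This has probability at most $4^{n_0}Q\delta$. If they stop at the same index, their outputs differ by at most $4^{n_0}Q\delta$. Both quantities are at most $1/10$ in the stated range. □

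For larger perturbations we collect the information from many points into one convex function. From now on $H=\mathbb R^d$. For $x\in B$ define the affine function
$$\ell_x(w)=\rho^{-2}\bigl(\|y(x)-w\|^2-\|x-w\|^2+r(x)^2\bigr).$$
Fix an integer $M\ge1$ and put $\kappa=\ln(M+1)$. For a list $X$ of at most $M$ points of $\mathbb R^d$, let
$$f_X(w)=\|w\|^2+\frac1\kappa\ln\Bigl(1+\sum_{x\in X}e^{\kappa\ell_{\Pi x}(w)}\Bigr).$$
Let $v(X)$ be its minimum over $B$, and let $w(X)$ be the minimizer.

**Lemma 3.8** *For lists of at most $M$ points:*

(i) *$0\le v(X)\le3$, and $v(X)\ge v(Y)+\|w(X)-w(Y)\|^2$ whenever $Y$ is a sublist of $X$;*

(ii) *if some $x\in X$ satisfies $\|x-w(X)\|\le2\rho$, then $y(w(X))$ is an $\varepsilon$-solution;*

(iii) *$|v(X)-v'(X)|$ and $\|w(X)-w'(X)\|$ are at most $Q\kappa\delta$.*

*Proof* Lemma 3.5(i) gives $\ell_x(p)\le1$ for $p\in\Omega\cap B$, so $f_X(p)\le3$. Since $f_X\ge f_Y\ge0$, part (i) follows from Lemma 2.1(ii).

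In (ii) we have $\ell_{\Pi x}(w(X))\le v(X)\le3$ and $\|\Pi x-w(X)\|\le2\rho$. Thus $r(\Pi x)^2\le7\rho^2$, and Lemma 3.5(ii) applies.

For (iii), Lemma 3.5(i) gives $\|y\|\le4$ and $r\le3$. Hence $\|\nabla\ell_x\|\le Q$, and by Lemma 3.5(iii) both $\ell_x-\ell_x'$ and its gradient are bounded by $Q\delta$ on $B$. This gives $|f_X-f_X'|\le Q\delta$. The gradient of the logarithmic term is a convex combination of 0 and the vectors $\nabla\ell_{\Pi x}$. Its weights change, in the $\ell^1$ norm, by at most twice the largest change of the exponents, which is at most $Q\kappa\delta$. So $\|\nabla f_X-\nabla f_X'\|\le Q\kappa\delta$ on $B$, and Lemma 2.1(ii) completes the proof. □

**Algorithm 2** (Fixed net)

*Step 1.* Take a maximal $2\rho$-separated set $X\subset B$, and put $M=|X|$.

*Step 2.* Return $y(w(X))$.

**Theorem 3.9** *Let $\gamma\le6$ and $H=\mathbb R^d$. Algorithm 2 is deterministic and $\varepsilon$-accurate, and uses at most $Q(1+100/\gamma)^d$ evaluations. For every $\delta>0$, its outputs on $\delta$-close problems differ by at most $Qd\delta$.*

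*Proof* Comparison of volumes gives $M\le(1+1/\rho)^d$, so $\kappa\le Qd$. Every point of $B$ is within $2\rho$ of $X$. Apply Lemma 3.8(ii), Lemma 3.8(iii) and Lemma 3.5(iii). □

It remains to replace $d$ by $d\delta^2$ in the exponent. If two runs end far apart, then merging their lists increases the bounded quantity $v$. Adding noise lets a run on either problem imitate a run on the other with a controlled probability. We use these two facts on a hierarchy of random lists.

Put
$$\Delta=\frac1{200},\quad J=\frac{1000}{\Delta^2},\quad n=\lceil3/\rho^2\rceil,\quad M=2^{J+1}n,\quad\sigma^2=\frac{\rho^2}{10nd}.$$
To *extend* a list $X_0$ means to form $X_1,\dots,X_n$, where $X_{i+1}$ is $X_i$ with the point $w(X_i)+\xi_i$ appended, and the $\xi_i$ are independent $N(0,\sigma^2I)$ vectors. The extended list is $X_n$.

A *list of level 0* is empty. A *list of level $j+1$* is the concatenation of two independent extended lists of level $j$. Lists of level at most $J$ have at most $M$ points.

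Let $\omega=Q\kappa\delta$ be the bound in Lemma 3.8(iii), and define
$$\Lambda=M\omega^2/\sigma^2,\qquad\beta_0=1,\qquad K_j=\lceil10/\beta_j\rceil,\qquad\beta_{j+1}=e^{-\Lambda}(100K_j^2)^{-2}.$$

**Algorithm 3** (Best list at a random level)

*Step 1.* Choose $j$ uniformly in $\{0,\dots,J-1\}$.

*Step 2.* Generate $K_j$ independent lists of level $j$. Let $X_0$ be the first one with the largest value of $v$.

*Step 3.* Extend $X_0$. For the first $i$ with $\|w(X_{i+1})-w(X_i)\|\le\rho$, put $\widehat w=w(X_{i+1})$ and return $y(\widehat w)$.

**Theorem 3.10** *Let $\gamma\le6$, $H=\mathbb R^d$ and $\delta\le1/Q$. Algorithm 3 is $\varepsilon$-accurate and $\delta$-stable, and uses at most $Q\exp(Qd\delta^2)$ evaluations.*

*Proof* *Accuracy.* By Lemma 3.8(i), $\sum_{i<n}\|w(X_{i+1})-w(X_i)\|^2\le3$. So the index in Step 3 exists. The noise in that step satisfies $\mathbb E\sum_i\|\xi_i\|^2=\rho^2/10$. With probability at least $9/10$, therefore, every $\|\xi_i\|\le\rho$. In that case the last point of $X_{i+1}$ is within $2\rho$ of $\widehat w$, and Lemma 3.8(ii) applies.

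*Cost.* Since $J$ is an absolute constant, $M\le Q$ and $\Lambda\le Qd\delta^2$. Also $K_j\le11/\beta_j$, so
$$\ln(1/\beta_{j+1})\le4\ln(1/\beta_j)+\Lambda+20.$$
Hence $K_j\le11\exp(4^J(\Lambda+20))$. The algorithm uses at most $QMK_j$ evaluations, which gives the stated bound.

*Stability.* Fix two $\delta$-close problems. The condition $\delta\le1/Q$ allows us to assume $\omega\le\Delta^2/16$. Let $\mu_j,\mu_j'$ be the laws of the extended lists of level $j$ for the two problems. Each point of such a list is Gaussian about $w(Y)$, respectively $w'(Y)$, where $Y$ consists of earlier points in prescribed positions. Lemmas 3.8(iii) and 2.4(ii) give

$$\int(d\mu_j'/d\mu_j)^2d\mu_j\le e^\Lambda,\qquad\int(d\mu_j/d\mu_j')^2d\mu_j'\le e^\Lambda. \tag{12}$$

Let $q_j$ be the largest $q$ such that a list of level $j$ has $v\ge q$ with probability at least $\beta_j$. Define $q_j'$ in the same way, and put $m_j=\min\{q_j,q_j'\}$. A list of level $j+1$ contains one of level $j$, and $\beta_{j+1}\le\beta_j$. Therefore
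$$0\le m_0\le m_1\le\dots\le m_J\le3.$$

Call $j<J$ *bad* if independent executions of Steps 2 and 3 at level $j$, one on each problem, give $\|\widehat w-\widehat w'\|>\Delta$ with probability greater than $1/50$. We claim that

$$j\text{ bad}\ \Longrightarrow\ m_{j+1}\ge m_j+\Delta^2/8. \tag{13}$$

Let $\mathcal S$ be the set of pairs $(X,X')$ of lists, each of the length of an extended list of level $j$, that have initial segments $Y,Y'$ with
$$v(Y)\ge m_j,\qquad v'(Y')\ge m_j,\qquad\|w(Y)-w'(Y')\|>\Delta.$$
In each execution, the list selected in Step 2 has value at least $m_j$, except with probability at most $(1-\beta_j)^{K_j}\le e^{-10}$. So if $j$ is bad, the pair of extended lists in Step 3 lies in $\mathcal S$ with probability at least $1/100$.

Each selected list is one of $K_j$ samples. Hence the laws of the two extended lists are bounded by $K_j\mu_j$ and $K_j\mu_j'$, and
$$(\mu_j\otimes\mu_j')(\mathcal S)\ge(100K_j^2)^{-1}.$$
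By (12) and the Cauchy–Schwarz inequality,

$$(\mu_j\otimes\mu_j)(\mathcal S)\ge\beta_{j+1},\qquad(\mu_j'\otimes\mu_j')(\mathcal S)\ge\beta_{j+1}. \tag{14}$$

Let $Z$ be the concatenation of a pair in $\mathcal S$. By Lemma 3.8(iii), both $v(Y)$ and $v(Y')$ are at least $m_j-\omega$, and $\|w(Y)-w(Y')\|\ge\Delta-\omega$. The point $w(Z)$ is at distance at least $(\Delta-\omega)/2$ from one of $w(Y),w(Y')$. So Lemma 3.8(i) yields
$$v(Z)\ge m_j-\omega+(\Delta-\omega)^2/4\ge m_j+\Delta^2/8.$$
The same argument applies to $v'(Z)$. The two product measures in (14) are the laws of the lists of level $j+1$, so (13) follows.

Consequently there are at most $24/\Delta^2$ bad levels, and Step 1 chooses one with probability at most $0.024$.

Now fix a level that is not bad. Let $s,s_1,s_2$ be independent seeds for Steps 2 and 3. In the sequence
$$\widehat w(s),\quad\widehat w'(s_1),\quad\widehat w(s_2),\quad\widehat w'(s),$$
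consecutive terms come from independent executions on the two problems. Thus $\|\widehat w(s)-\widehat w'(s)\|\le3\Delta$, except with probability at most $0.06$. By Lemma 3.5(iii), the outputs then differ by at most $12\Delta+Q\delta\le1/10$. The total probability of failure is at most $0.084$. □

## 4 Examples

We give three consequences for familiar kinds of iteration.

**Example 1** (Last iterates) Suppose that the $n$th iterate of a deterministic scheme uses at most $N$ evaluations and depends continuously on the data. By Theorem 3.3(i), its worst-case residual in $\mathbb R^d$, $d\ge3$, is at least
$$\frac{\sqrt\eta}{800}(N+1)^{-1/(d-2)}\ \text{ on }\mathcal P(\eta),\qquad\frac{\eta}{800}(N+1)^{-1/(d-2)}\ \text{ on }\mathcal P_0(\eta).$$

On $\mathcal P_0(\eta)$, scheme (3) becomes $x_{n+1}=(1-\beta_n)w_n+\beta_nTw_n$. For prescribed $\alpha_n,\beta_n$, each iterate is continuous in $T$. So in infinite dimension
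$$\sup_T\|x_n-Tx_n\|\ge\eta/800\quad\text{for every }n.$$
The same holds for the Mann, Ishikawa and Halpern iterations with any prescribed coefficients, and for every other continuous deterministic scheme. In contrast, the last iterate of the extragradient method for a monotone Lipschitz equation has residual $O(n^{-1/2})$ in every dimension [5].

**Example 2** (Dependence on the starting point) Consider a deterministic method with $N$ evaluations that also accepts a starting point $x_0$. Suppose that it returns an $\varepsilon$-solution whenever $\operatorname{dist}(x_0,\Omega)\le1$, and returns $x_0$ when $x_0\in\Omega$. If $\dim H\ge d\ge3$ and $N+1<(800\gamma)^{-(d-2)}$, then on some fixed problem its output is discontinuous in $x_0$.

Indeed, construct $T_{F_0}$ as in Theorem 3.3 for the starting point 0, and move $x_0$ along the segment from 0 to $(p,\theta,0)$. The shadow of every output satisfies (6). The second alternative holds at the beginning of the segment and the first at its end.

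**Example 3** (Linear-span methods) Suppose that all points used by a method, including its output, lie in the linear span of its earlier answers. The coefficients may be adaptive and random. Let $\delta$ and $k$ be as in Theorem 3.4, and let $\dim H\ge2k+2$. Then the method cannot be both $\varepsilon$-accurate and $\delta$-stable, whatever its number $N$ of evaluations.

To see this, carry out the construction of Theorem 3.4 with any orthonormal family. The subspace $\operatorname{span}\{e_j^\pm\}\times\mathbb R\times\mathbb R$ is invariant under $A$ and $\widehat T_{G_\pm/13}$. So $D_\pm=0$ throughout the ideal runs, and Step 3 of that proof applies without Lemma 2.4. For these methods, dimension $O(\log(1/\delta))$ already prevents stability.

## 5 Conclusion

Approximate solutions of problem (2) can be found at dimension-free cost when $T$ is Lipschitz and quasi-nonexpansive. Stable computation behaves differently. Once the Lipschitz constant of $T$ exceeds 1 by a large multiple of $\varepsilon^2$, every continuous deterministic method needs exponentially many evaluations in the dimension. Randomized methods avoid a dependence on the dimension only for perturbations that are exponentially small in $\eta/\varepsilon^2$. Above that threshold, and up to $\delta=1/\mathrm{poly}(1/\varepsilon)$, their cost is governed by $d\delta^2$.

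Two gaps remain. The deterministic bounds have exponents $d-2$ and $d$, with an additional polynomial factor in the upper bound. The randomized bounds differ by factors and additive terms polynomial in $1/\varepsilon$ in the exponent. The absolute constants have not been optimized, and those of Algorithm 3 are far too large for practical use.

## References

1. Tian, M., Tong, M.: Self-adaptive subgradient extragradient method with inertial modification for solving monotone variational inequality problems and quasi-nonexpansive fixed point problems. J. Inequal. Appl. **2019**, 7 (2019)
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
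4. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
5. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022). arXiv:2110.04261
6. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. In: NeurIPS (2021). arXiv:2102.02167
7. Ahn, K., Jain, P., Ji, Z., Kale, S., Netrapalli, P., Shamir, G.I.: Reproducibility in optimization: theoretical framework and limits. In: NeurIPS (2022)
8. Zhang, L., Yang, J., Karbasi, A., He, N.: Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. In: NeurIPS (2023). arXiv:2310.17759
9. Diakonikolas, J.: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. Preprint (2025)
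10. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
11. Smale, S.: On the topology of algorithms, I. J. Complex. **3**, 81–89 (1987)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
14. Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J.: Reproducibility in learning. In: STOC (2022)
15. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
16. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
17. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
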